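# A Short Proof of the Lower Bound on Minimum Excess Risk in Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian learning, the Minimum Excess Risk (MER) measures the cost of learning from $n$ samples instead of being told the parameter $W\in\mathbb R^p$. Hafez-Kolahi et al. (2021) proved an asymptotic lower bound of order $p/n$ on MER with an explicit constant. Their proof combines a rate-distortion reduction, the Shannon lower bound, and the Clarke–Barron expansion of mutual information. We give a short proof that uses none of these. We bound MER by the distance from $W$ to a posterior sample, and observe that conditioning this distance to be small can only decrease it. A Taylor expansion and the central limit theorem then suffice. The argument covers every norm, needs no convexity of the hypothesis class, and gives a constant at least as large as the original one.

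## 1. Introduction

A basic question in learning theory is how much excess risk every algorithm must incur. Xu and Raginsky (2020) posed it in the Bayesian setting. A parameter $W$ is drawn from a prior, and the training and test samples are i.i.d. given $W$. They called the smallest achievable expected excess risk the MER, and bounded it from above.

Hafez-Kolahi, Moniri, Kasaei and Soleymani Baghshah (2021, Theorem 10) supplied a lower bound. Consider a smooth model with Fisher information $J(w)$, in which the excess quadratic risk of using $w'$ in place of $w$ is at least $\|w-w'\|^2$ for some norm. They showed that

$$
\liminf_{n\to\infty} n\,\mathrm{MER}_\ell^n\;\ge\;\frac{\pi p}{\big(V_p\,\Gamma(1+\frac p2)\big)^{2/p}}\exp\Big(-\frac{\mathbb E\log\det J(W)}{p}\Big),
$$

where $V_p$ is the volume of the unit ball of the norm.

In this work, we prove this theorem from first principles. The only outside tools are Taylor's formula, the law of large numbers, the central limit theorem, and basic facts about integration and convergence in distribution.

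### 1.1. An Appetizer for the Posterior-Sample View

Let $W'$ be a sample from the posterior. Given the data, $W$ and $W'$ are i.i.d. A variance is half the mean squared difference of two independent copies, so MER is at least $\frac12\mathbb E\|W'-W\|^2$. The learner has now disappeared from the problem.

The usual difficulty is to control the posterior far from $W$. Here there is no need to, since mass far from $W$ only increases $\|W'-W\|$. We may therefore condition $W'$ to lie within $R/\sqrt n$ of $W$.

On that ball the log-likelihood is nearly quadratic. So $\sqrt n(W'-W)$ behaves like a truncated sum of two independent $\mathcal N(0,J^{-1})$ vectors. One is the displacement of the posterior's centre, and the other is the posterior's own spread. Having two of them cancels the factor $\frac12$.

### 1.2. Outline of the Paper

Section 2 compares the proof with earlier methods, and Section 3 fixes the notation. The theorem is stated in Section 4 and reduced to four short lemmas in Section 5. Section 6 gives examples and treats other losses, and Section 7 concludes. Appendices A–D contain the entire proof of the theorem. Appendix E is needed only for other losses.

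## 2. Related Work

The proof of Hafez-Kolahi et al. (2021) bounds MER by a rate-distortion function, projects onto the hypothesis class, and reparameterizes. It then quotes two results: the lower bound of Shannon (1959), and the expansion of $I(W;Z^n)$ up to $o(1)$ by Clarke and Barron (1994). The second carries most of the analysis. Related uses of rate-distortion theory appear in Nokleby et al. (2016) and Wu (2017).

Bayesian Cramér–Rao inequalities offer another route. The van Trees inequality has short proofs (Gill and Levit, 1995; Gassiat and Stoltz, 2024), and weighted versions give the constant $\mathbb E[1/J(W)]$ in dimension one (Borovkov and Sakhanenko, 1980; Brown and Gajek, 1990). These results concern norms that come from inner products, and they differentiate the prior or a weight.

The inequality of Efroimovich (1979) reaches other norms when combined with the Shannon lower bound. Aras et al. (2019) derive it from the logarithmic Sobolev inequality. However, it requires a prior with finite Fisher information, and it involves $\mathbb E J(W)$ instead of $\mathbb E\log\det J(W)$. To recover the full theorem, one would still have to localize and smooth the prior.

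Our argument is closest to classical local asymptotic theory (Hájek, 1972; Ibragimov and Has'minskii, 1981; Le Cam, 1986). Lemma 3 is its standard likelihood expansion. The Gaussian constant in Theorem 1 is its familiar efficiency bound, and we claim no novelty for either. Conditioning the posterior on a ball is borrowed from the proof of the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), where tests are then needed to remove the conditioning. Posterior samples are also a standard device. They are used for *upper* bounds by Xu and Raginsky (2020) and Hafez-Kolahi et al. (2021, 2022).

The contribution here is to combine the last two devices, so that the conditioning becomes an inequality in the right direction. The resulting proof needs no tests, posterior consistency, contiguity, auxiliary prior, or Anderson's lemma. We have not seen this argument elsewhere.

## 3. Notation and Preliminaries

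The parameter $W$ takes values in $\mathcal W\subseteq\mathbb R^p$ and has a Lebesgue density $q$, set to zero outside $\mathcal W$. Given $W=w$, the training samples $Z^n=(Z_1,\dots,Z_n)$ and the test sample $Z=(X,Y)$ are i.i.d. with law $P_Z^w$. This law has density $f_w$ with respect to a fixed $\sigma$-finite measure. Superscripts denote conditioning, as in $\mathbb E^w$.

We write $|\cdot|$ for the Euclidean norm and its operator norm. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^p$, with balls $B_R=\{u:\|u\|\le R\}$ and $V_p=\operatorname{vol}(B_1)$. The vector $N\sim\mathcal N(0,I_p)$ is independent of everything else.

We assume throughout that the following hold for $P_W$-almost every $w$.

* **(C1)** The density $q$ is positive and continuous at $w$.
* **(C2)** On some ball around $w$, the map $v\mapsto\log f_v(Z)$ is $P_Z^w$-almost surely twice continuously differentiable. The supremum over this ball of the norm of its Hessian $H_v(Z)$ is $P_Z^w$-integrable. Its gradient $s(Z)$ at $w$ is square integrable.
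* **(C3)** The Fisher information $J(w)=\mathbb E^w[s(Z)s(Z)^\top]$ is positive definite. It equals the Hessian at $w$ of $v\mapsto\mathrm{KL}(P_Z^w\,\|\,P_Z^v)$.

These follow from conditions 1.a, 1.b, 2 and 4 in Appendix B of Hafez-Kolahi et al. (2021). Their conditions also make $J$ bounded on the support of the prior, so that $\mathbb E\log\det J(W)$ is defined.

## 4. MER and the Lower Bound

For a loss $\ell$, let $h_w^*$ be the Bayes predictor when $W=w$ is known. The excess risk of a predictor $h$ is

$$
d(w,h)=\mathbb E^w\big[\ell(Y,h(X))-\ell(Y,h_w^*(X))\big].
$$

Then $\mathrm{MER}_\ell^n=\inf\mathbb E\,d(W,\hat h)$, where the infimum is over predictors $\hat h$ chosen as functions of $Z^n$.

We work in the setting in which Hafez-Kolahi et al. (2021, Section 6) prove their theorem. The loss is quadratic, $X$ is independent of $W$, and $h_w^*(x)=\mathbb E^w[Y\mid X=x]$. Thus

$$
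d(w,h)=\mathbb E_X\big[(h_w^*(X)-h(X))^2\big].\tag{1}
$$

Other losses are treated in Section 6.3.

**Theorem 1.** *In this setting, suppose that*

$$
\|w-w'\|^2\le d(w,h_{w'}^*)\qquad\text{for all }w,w'\in\mathcal W.\tag{2}
$$

*Then*

$$
\liminf_{n\to\infty}n\,\mathrm{MER}_\ell^n\;\ge\;\mathbb E\big\|J(W)^{-1/2}N\big\|^2.\tag{3}
$$

*Moreover, whenever $\mathbb E\log\det J(W)$ is defined, the right side of (3) is at least*

$$
\frac{\pi p}{\big(V_p\,\Gamma(1+\frac p2)\big)^{2/p}}\exp\Big(-\frac{\mathbb E\log\det J(W)}{p}\Big).\tag{4}
$$

This contains their Theorem 10, in which $d(w,h_{w'}^*)$ is written $d'(w,w')$. That theorem also assumes that $\mathcal W$ is compact and that $\{h_w^*:w\in\mathcal W\}$ is convex. We use neither assumption. Its phrase "as $n\to\infty$" stands for a factor $1+o(1)$, which is explicit at the end of its proof and is expressed here by the limit inferior.

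## 5. Posterior-Sample Analysis of MER

### 5.1. Removing the Learner

Let $W'$ be drawn from the posterior $P_W^{Z^n}$, independently of $(W,Z)$ given $Z^n$.

**Lemma 2.** *Under the assumptions of Theorem 1, for every $n$,*

$$
\mathrm{MER}_\ell^n\ge\tfrac12\,\mathbb E\|W'-W\|^2 .
$$

The proof applies (2) only to the pair $W,W'$. Both are parameters, so nothing has to be projected onto the hypothesis class.

### 5.2. Lower Bound

Fix $w$ satisfying (C1)–(C3), and write $J=J(w)$. By Bayes' rule, given $W=w$ and $Z^n$, the vector $U=\sqrt n(W'-w)$ has density proportional to

$$
L_n(u)=\frac{q(w+u/\sqrt n)}{q(w)}\prod_{i=1}^n\frac{f_{w+u/\sqrt n}(Z_i)}{f_w(Z_i)}.
$$

**Lemma 3.** *Given $W=w$, the vector $S_n=n^{-1/2}\sum_i s(Z_i)$ converges in distribution to $\mathcal N(0,J)$. For each $R>0$ there are random variables $\varepsilon_n\ge 0$, tending to zero in probability, such that for all large $n$, almost surely,*

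$$
\Big|\log L_n(u)-\big(u^\top S_n-\tfrac12u^\top Ju\big)\Big|\le\varepsilon_n\qquad\text{for all }u\in B_R.\tag{5}
$$

The lemma says nothing outside $B_R$, but this does not matter. Every value of $\|u\|^2$ outside $B_R$ exceeds every value inside. Hence any random vector $U$ with $\mathbb P(U\in B_R)>0$ satisfies

$$
\mathbb E\|U\|^2\;\ge\;\mathbb E\big[\|U\|^2\,\big|\,U\in B_R\big].\tag{6}
$$

Combining (5) and (6) gives the central step.

**Lemma 4.** *For every norm,*

$$
\liminf_{n\to\infty}n\,\mathbb E\|W'-W\|^2\ge2\,\mathbb E\big\|J(W)^{-1/2}N\big\|^2 .
$$

### 5.3. Relation between the Two Constants

Among sets of a given volume, the centred Euclidean ball has the largest standard Gaussian measure. This explains the constant in (4).

**Lemma 5.** *For every positive definite matrix $J$,*

$$
\mathbb E\big\|J^{-1/2}N\big\|^2\ge\frac{\pi p}{\big(V_p\,\Gamma(1+\frac p2)\big)^{2/p}}\,(\det J)^{-1/p}.
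$$

**Proof of Theorem 1.** Lemmas 2 and 4 give (3). Lemma 5 and Jensen's inequality, in the form $\mathbb E[(\det J(W))^{-1/p}]\ge\exp(-\frac1p\mathbb E\log\det J(W))$, give (4). ∎

## 6. Applications

If $\|u\|^2=u^\top Au$, then $\mathbb E\|J^{-1/2}N\|^2=\operatorname{tr}(AJ^{-1})$. Since $(J^{-1})_{ii}\ge1/J_{ii}$, inequality (3) also yields Corollary 10.1 of Hafez-Kolahi et al. (2021).

**Corollary 1.1.** *In Theorem 1, let $\|u\|^2=u^\top Au$, where $A$ has smallest eigenvalue $\gamma>0$. If $J(w)_{ii}\le c$ for all $w$ and $i$, then*

$$
\liminf_{n\to\infty}n\,\mathrm{MER}_\ell^n\ge\mathbb E\operatorname{tr}\big(AJ(W)^{-1}\big)\ge\frac{\gamma p}{c}.
$$

### 6.1. Gaussian Location Model

Let $W$ be uniform on $[0,1]$, and let $Y\sim\mathcal N(W,\sigma^2)$. The jumps of the prior are allowed by (C1), and both (3) and (4) give the constant $\sigma^2$. The sample mean has excess risk $\sigma^2/n$, so $n\,\mathrm{MER}_\ell^n\to\sigma^2$. Clipping the sample mean to $[0,1]$ does strictly better for every $n$. Thus the factor $1+o(1)$ cannot be omitted.

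### 6.2. Linear Regression

Let $Y=W^\top X+\sigma\nu$, where $\nu$ is independent standard Gaussian noise and $\Sigma=\mathbb E[XX^\top]$ is finite and invertible. Then $A=\Sigma$ and $J=\Sigma/\sigma^2$. The constant is $p\sigma^2$ for every prior satisfying (C1), whether or not $\mathcal W$ is convex.

The constants in (3) and (4) can differ. Let $X$ be uniform on $\{1,\dots,p\}$ and $Y=W_X+\sigma_X\nu$. Then $A=I_p/p$ and $J=\operatorname{diag}(1/(p\sigma_i^2))$. Here (3) gives $\sum_i\sigma_i^2$, while (4) gives $p(\prod_i\sigma_i^2)^{1/p}$.

### 6.3. More General Losses

Some restriction on the loss is necessary. In Section 6.1, change the loss at the single prediction $2$ by setting $\ell(y,2)=\sigma^2$ for all $y$. The predictors $h_w^*=w$ are still optimal, form a convex class, and satisfy (2). Yet always predicting $2$ has zero excess risk.

The original proof uses quadratic loss and convexity to assign to each predictor $h$ a point $\hat w$ with $d(w,h)\ge\|w-\hat w\|^2$ for all $w$. For any loss that admits such an assignment, the triangle inequality gives

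$$
d(w,h)+d(w',h)\ge\tfrac12\|w-w'\|^2\qquad\text{for all }w,w'\in\mathcal W\text{ and all }h.\tag{7}
$$

This weaker property is enough.

**Theorem 6.** *The conclusions of Theorem 1 hold for every loss satisfying (7), even if $X$ depends on $W$.*

The proof keeps Lemmas 3 and 5. In place of the posterior sample, it uses the classical device of averaging over local shifts (Hájek, 1972; Ibragimov and Has'minskii, 1981).

## 7. Conclusion and Future Work

The lower bound on MER depends only on the posterior within $O(n^{-1/2})$ of the true parameter. Comparing $W$ with a posterior sample reduces this localization to the elementary inequality (6).

Like the original theorem, the result is asymptotic with $p$ fixed. Lemma 2 and inequality (6) hold for every $n$, so a quantitative form of Lemma 3 would give finite-sample bounds. It would be interesting to know how fast $p$ can then grow with $n$.

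# Appendices

## A. Proof of Lemma 2

Take any learning rule with $\mathbb E\,d(W,\hat h)<\infty$, and put

$$
\xi=h_W^*(X)-\hat h(X),\qquad \xi'=h_{W'}^*(X)-\hat h(X).
$$

The test input $X$ is independent of $(W,W',Z^n)$. So $\xi$ and $\xi'$ are i.i.d. given $(Z^n,X)$, and $\mathbb E[\xi\xi']=\mathbb E\big[(\mathbb E[\xi\mid Z^n,X])^2\big]\ge0$. By (2) and (1),

$$
\mathbb E\|W'-W\|^2\le\mathbb E(\xi-\xi')^2\le2\,\mathbb E\xi^2=2\,\mathbb E\,d(W,\hat h).
$$

Taking the infimum over learning rules proves the lemma. ∎

## B. Proof of Lemma 3

By (C2), the function $v\mapsto\mathrm{KL}(P_Z^w\,\|\,P_Z^v)=\mathbb E^w[\log f_w(Z)-\log f_v(Z)]$ can be differentiated twice under the expectation near $w$. It is minimized at $w$, so $\mathbb E^ws(Z)=0$. By (C3), $\mathbb E^wH_w(Z)=-J$. The claim about $S_n$ is now the central limit theorem.

Choose $c$ with $|u|\le c$ on $B_R$, and let $D_n=\{v:|v-w|\le c/\sqrt n\}$. For large $n$, the second-order Taylor formula for $\sum_i\log f_v(Z_i)$ gives (5) with

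$$
\varepsilon_n=\sup_{v\in D_n}\Big|\log\frac{q(v)}{q(w)}\Big|
+\frac{c^2}{2}\Big|J+\frac1n\sum_{i=1}^nH_w(Z_i)\Big|
+\frac{c^2}{2n}\sum_{i=1}^n\sup_{v\in D_n}\big|H_v(Z_i)-H_w(Z_i)\big|.
$$

The first term tends to zero by (C1), and the second by the law of large numbers. The mean of the third tends to zero by (C2) and dominated convergence. ∎

## C. Proof of Lemma 4

Fix $w$ as in Section 5.2 and $R>0$. For $a\in\mathbb R^p$, define

$$
F_R(a)=\frac{\int_{B_R}\|u\|^2\,e^{u^\top a-u^\top Ju/2}\,du}{\int_{B_R}e^{u^\top a-u^\top Ju/2}\,du}.
$$

This function is continuous and takes values in $[0,R^2]$. Apply (6) to the conditional law of $U=\sqrt n(W'-w)$ given the data, and then use (5). For large $n$,

$$
\mathbb E^w\big[\|U\|^2\,\big|\,Z^n\big]\;\ge\;\frac{\int_{B_R}\|u\|^2L_n(u)\,du}{\int_{B_R}L_n(u)\,du}\;\ge\;e^{-2\varepsilon_n}F_R(S_n).
$$

The right side is bounded by $R^2$. By Lemma 3, it converges in distribution to $F_R(J^{1/2}N')$, where $N'$ is an independent copy of $N$. Hence

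$$
\liminf_{n\to\infty}n\,\mathbb E^w\|W'-w\|^2\ge\mathbb E\,F_R(J^{1/2}N').
$$

The weight in $F_R(a)$ is proportional to the density of $\mathcal N(J^{-1}a,J^{-1})$. So $F_R(a)\to\mathbb E\|J^{-1}a+J^{-1/2}N\|^2$ as $R\to\infty$. By Fatou's lemma,

$$
\liminf_{n\to\infty}n\,\mathbb E^w\|W'-w\|^2\ge\mathbb E\big\|J^{-1/2}(N'+N)\big\|^2=2\,\mathbb E\big\|J^{-1/2}N\big\|^2,
$$

since $N'+N$ has the law of $\sqrt2N$. This holds for $P_W$-almost every $w$. Integrating over $w$, with Fatou's lemma again, proves the lemma. ∎

## D. Proof of Lemma 5

Define $\rho>0$ by

$$
\frac{\pi^{p/2}}{\Gamma(1+\frac p2)}\,\rho^p=V_p\sqrt{\det J}.
$$

For each $r>0$, the set $K=J^{1/2}B_r$ and the Euclidean ball $E=\{x:|x|\le\rho r\}$ have equal volume. Hence so do $K\setminus E$ and $E\setminus K$. The density of $N$ is smaller at every point of the first of these than at any point of the second. Therefore

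$$
\mathbb P\big(\|J^{-1/2}N\|\le r\big)=\mathbb P(N\in K)\le\mathbb P(N\in E)=\mathbb P\big(|N|/\rho\le r\big).
$$

It follows that $\mathbb E\|J^{-1/2}N\|^2\ge\mathbb E|N|^2/\rho^2=p/\rho^2$, which is the claim. ∎

## E. Proof of Theorem 6

Let $\hat h_n$ be any sequence of learning rules. Write $\mathbb E\,d(W,\hat h_n)$ as an integral against the joint density $q(w)\prod_if_w(z_i)$. For fixed $u$, substitute $w+u/\sqrt n$ for $w$, and discard the set where the unshifted density vanishes. Since $d\ge0$,

$$
\mathbb E\,d(W,\hat h_n)\ge\mathbb E\big[d(W+u/\sqrt n,\hat h_n)\,L_n(u)\big].
$$

Here $L_n$ is formed at $w=W$, and the product is zero when the shifted point is outside $\mathcal W$. Averaging over $u\in B_R$ gives

$$
n\,\mathbb E\,d(W,\hat h_n)\ge\frac{\mathbb E\,Q_n}{\operatorname{vol}(B_R)},\qquad Q_n=\int_{B_R}n\,d(W+u/\sqrt n,\hat h_n)\,L_n(u)\,du.
$$

Now condition on $W=w$. Let $G=J^{-1/2}N$ have density $g$, and put $T_n=J^{-1}S_n$. If $\|v\|+\|T_n\|\le R$, both points $T_n\pm v$ lie in $B_R$, and (5) gives

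$$
L_n(T_n\pm v)\ge e^{-\varepsilon_n}\,g(v)/g(T_n).
$$

By (7), the values of $n\,d(w+u/\sqrt n,\hat h_n)$ at $u=T_n\pm v$ have average at least $\|v\|^2$. Pairing $v$ with $-v$ in the integral therefore yields

$$
Q_n\ge e^{-\varepsilon_n}\frac{\Psi(T_n)}{g(T_n)},\qquad \Psi(t)=\mathbb E\big[\|G\|^2\,\mathbf 1\{\|G\|+\|t\|\le R\}\big].
$$

The function $\Psi/g$ is continuous with compact support, and $T_n$ converges in distribution to $G$. Hence

$$
\liminf_{n\to\infty}\mathbb E^wQ_n\ge\int\Psi(t)\,dt=\operatorname{vol}(B_R)\;\mathbb E\Big[\|G\|^2\Big(1-\frac{\|G\|}{R}\Big)_+^p\Big].
$$

Integrate over $w$ using Fatou's lemma, and let $R\to\infty$ using monotone convergence. Choosing $\hat h_n$ with excess risk within $n^{-2}$ of $\mathrm{MER}_\ell^n$ proves (3). The bound (4) follows from Lemma 5 and Jensen's inequality, as before. ∎
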